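# Why Do De-noising Auto-Encoders Become Sparse When the Data Are Not?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse distributed representations appear in de-noising auto-encoders (DAE) although the objective does not ask for them, and they are usually read as evidence of sparse causes in the data. We identify a different cause and compute its effect exactly. We study a wide ReLU DAE trained by norm-clipped stochastic gradient descent from the standard initialization, on whitened high-dimensional data that need not be Gaussian. Almost all hidden units converge to one firing rate, which depends only on the noise level $\sigma$ and on the distribution of the *contrast* $\|x\|^2/n$. If the contrast fluctuates at all, this rate is $\exp(-\Theta(\sigma^4))$ for large $\sigma$. If it is constant, the rate stays above $0.32$ at every noise level. The law for fluctuating contrast also holds with untied weights. For Gaussian scale mixtures with $\sigma^2$ at least half the largest contrast, the learned network is asymptotically a global minimizer among tied networks of all widths. In the same regime, the marginalized and first-order versions of the objective keep half of their units active.

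## 1 Introduction

A representation is *sparse* if each unit responds to few inputs, and *distributed* if all units share the work. Since Olshausen and Field (1997), such representations have been associated with data generated from a few active causes. De-noising auto-encoders (Vincent et al., 2008) acquire them with no sparsity penalty: their biases become negative, and their units fire less often as the noise grows (Poole et al., 2014; Konda et al., 2015; Bricken et al., 2023).

Arpit et al. (2016) asked why. They showed that a regularizer with a large enough positive bias gradient lowers the mean pre-activation. This does not say where the descent stops, or whether the units remain alive. It also misses a main case in their experiments, the ReLU DAE, whose Taylor-expanded regularizer has zero bias gradient almost everywhere. Later guarantees concern data with a planted sparse code (Nguyen et al., 2018; Chen et al., 2025) or pure label noise (Cornacchia et al., 2021). Exact high-dimensional analyses treat narrow networks or odd activations (Refinetti and Goldt, 2022; Cui and Zdeborová, 2023; Shevchenko et al., 2023). To our knowledge, none determines the sparsity that a wide DAE learns.

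The closest earlier work is Nguyen (2021), who solved the training of wide tied auto-encoders on Gaussian data, without biases or corruption. He showed that the weights remain a rescaled Gaussian cloud, and conjectured that this extends beyond Gaussian data. We take the form of our comparison trajectory from him. In his setting every ReLU unit is active half of the time. We also use the near-Gaussianity of random projections (Diaconis and Freedman, 1984) and sign-change arguments for Chebyshev systems (Karlin and Studden, 1966). In image modelling, it is known that variable contrast can imitate sparse structure (Baddeley, 1996) and calls for contrast-dependent shrinkage (Portilla et al., 2003).

Our answer has two parts. First, we show that a population of thresholded units acts as a contrast-dependent gain, that exactly one threshold gives the best gain, and that training finds it. This yields a formula for the firing rate of almost every unit. Second, we examine how far this law extends: to global minimizers, to longer training, to untied weights, and to approximations of the objective.

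## 2 De-noising Auto-Encoders and Contrast

An input $x\in\mathbb R^n$ is corrupted to $\tilde x=x+\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,I)$ is independent of the data. The network has weights $W\in\mathbb R^{m\times n}$ with rows $w_j$, and biases $b\in\mathbb R^m$. Its code, reconstruction and objective are
$$h=(W\tilde x+b)_+,\qquad r(\tilde x)=W^Th,\qquad \mathcal J=\mathbb E\|r(\tilde x)-x\|^2 .$$
Unit $j$ has *threshold* $t_j=-b_j/\|w_j\|$ and *firing rate* $p_j=\Pr(w_j\cdot x+b_j>0)$. It is *dead* if $p_j=0$. The mean of the $p_j$ is the average activation fraction measured by Arpit et al. We write $\phi$ and $Q$ for the standard normal density and upper tail.

### 2.1 Part I: What sets the level of sparsity during training?

#### 2.1.1 Contrast and our assumption

**Assumption 1.** The *contrast* $V$ is a random variable with a fixed law and $\mathbb EV=1$. The smallest and largest points of its support satisfy $0<v_-\le v_+<\infty$. For each $n$, the data satisfy
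$$\mathbb E[x\mid V]=0,\qquad \mathbb E[xx^T\mid V]=VI,\qquad \sup_{\|u\|=1}\mathbb E(u\cdot x)^4\le K,$$
with $K$ independent of $n$. Finally, $\|x\|^2/n-V\to0$ in probability.

An example is $x=\sqrt V z$, where $z$ is independent of $V$ and is any rotation of a vector of independent standardized coordinates with bounded kurtosis. These coordinates may be Gaussian, sparse, or random signs.

**Training.** Initially $b^0=0$, and $W^0$ has independent $N(0,2/m)$ entries. For $m\gg n$ this is the scale of Glorot and Bengio (2010). Each step draws a fresh pair $(x,\xi)$ and takes a gradient step of size $\eta$ on $\|r(\tilde x)-x\|^2$. It then projects onto the convex set
$$\mathcal K=\{\|W\|_{op}\le R,\ \|b\|\le R\sqrt n\}.$$
Here $R$ is any constant above a value $R_0$ determined by $\sigma$ and the law of $V$. None of the limits below depends on $R$. They are taken as
$$n\to\infty,\qquad m/n\to\infty,\qquad \eta n\to0,$$
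at arbitrary rates.

#### 2.1.2 Which threshold is best?

Put $s=\sqrt{V+\sigma^2}$. For inputs of contrast $V$, the best linear de-noiser multiplies by $\alpha=V/s^2$. Weak inputs should therefore be shrunk more than strong ones.

Now take many units with random directions, total squared norm $cn$ and common threshold $t$. A fraction $Q(t/s)$ of them fires on $\tilde x$, and their outputs add up to approximately $G\tilde x$, where
$$G=c\,Q(t/s).$$
At $t=0$ this gain ignores the contrast. At $t>0$ it increases with the contrast, as $\alpha$ does. Its loss is
$$\tfrac1n\mathbb E\|G\tilde x-x\|^2=\sigma^2\mathbb E\alpha+F(c,t),\qquad F(c,t)=\mathbb E[s^2(G-\alpha)^2]. \tag{1}$$
The first-order effect of adding units with threshold $u$ is measured by
$$U(u)=\mathbb E[s^2(G-\alpha)\,Q(u/s)].$$

The function $\chi(z)=z\phi(z)/Q(z)$ is an increasing bijection of $(0,\infty)$. Define
$$\vartheta(v)=\sqrt{v+\sigma^2}\;\chi^{-1}(2\sigma^2/v).$$
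This is the threshold at which $G$ and $\alpha$ have equal logarithmic slope at contrast $v$. Call a threshold $u\in\mathbb R$ *admissible* if $u\ge0$ or $\sigma^2\ge v_+/2$.

**Lemma 1.** *If $V$ is not constant, then $F$ has exactly one critical point $(c^*,t^*)$ with $c>0$ and $t\ge0$. Write $G^*$ and $U^*$ for the corresponding $G$ and $U$.*

*(a) $t^*=\vartheta(v)$ for some $v\in(v_-,v_+)$. The function $\vartheta$ is strictly decreasing.*

*(b) $U^*(t^*)=0$, and $U^*(u)\ge0$ for every admissible $u$.*

*(c) Suppose the support of $V$ has at least three points. For each $\varepsilon>0$ there is $\kappa>0$ such that $U^*(u)\ge\kappa\,\mathbb EQ(u/s)$ for all admissible $u$ with $|u-t^*|\ge\varepsilon$.*

The loss is convex in the gain, so (b) says that no mixture of admissible thresholds improves on the single threshold $t^*$. In particular $t^*$ is given by the first formula below. The second defines the associated firing rate:
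$$t^*=\arg\max_{t\ge0}\frac{\big(\mathbb E[V\,Q(t/s)]\big)^2}{\mathbb E[s^2Q(t/s)^2]},\qquad p^*=\mathbb E\,Q\big(t^*/\sqrt V\big). \tag{2}$$

#### 2.1.3 Does training find it?

Write $c=\rho^2$ and $t=-\beta/\rho$, so that $\rho$ is the weight scale and $\beta$ the bias scale. The gradient flow of $F$ in these variables is
$$\dot\rho=-2\rho\,\big(2U(t)-tU'(t)\big),\qquad \dot\beta=2\rho\,U'(t),\qquad (\rho,\beta)(0)=(\sqrt2,0). \tag{3}$$
The prime denotes the derivative in $u$ with $G$ held fixed. Let $c(T)$, $t(T)$ and $G_T$ be the values at time $T$.

**Lemma 2.** *The curve $(c(T),t(T))$ stays in a compact subset of $\{c>0,\ t\ge0\}$. If $V$ is not constant, it converges to $(c^*,t^*)$. If $V\equiv1$, then $t(T)<0.46$ for all $T$ and $\sigma$.*

**Theorem 1.** *Let Assumption 1 hold and fix $T>0$. After $\lfloor T/\eta\rfloor$ steps, with $c=c(T)$ and $t=t(T)$,*
$$\frac1n\sum_{j=1}^m\Big(\big\|w_j-\sqrt{c/2}\,w_j^0\big\|^2+\big(b_j+t\sqrt{cn/m}\big)^2\Big)\to0, \tag{4}$$
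$$\frac1m\sum_{j=1}^m|p_j-p(T)|\to0,\qquad\text{where } p(T)=\mathbb E\,Q\big(t/\sqrt V\big). \tag{5}$$
*The reconstruction $r^k$ at step $k$ satisfies*
$$\frac\eta n\sum_{k\le T/\eta}\mathbb E_{V,x,\xi}\|r^k(\tilde x)-G_{k\eta}\tilde x\|^2\to0. \tag{6}$$
*All three limits hold in probability. Moreover:*

* ***If*** *$V$ is not constant,* ***then*** *$p(T)\to p^*$ as $T\to\infty$.*
* ***If*** *$V$ is constant,* ***then*** *$p(T)>0.32$ for every $T$ and every $\sigma$.*

**Interpretation:** All but a vanishing fraction of the units have asymptotically the same norm, threshold and positive firing rate. The representation is therefore distributed, and the fraction of dead units tends to zero. The rate does not depend on the width. It depends on the data only through the law of $V$.

By (4), most units keep their random initial directions. The sparsity is thus in place before these units learn any feature. By (6), its function is to make the gain depend on the contrast.

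**Corollary 1.** *Let $V$ be non-constant.*

*(a) $0<p^*<1/2$ for every $\sigma>0$, and $\log(1/p^*)=\Theta(\sigma^4)$ as $\sigma\to\infty$.*

*(b) Multiplying $\sigma^2$ by $v_+/v_-$ or more strictly lowers $p^*$.*

*(c) As $v_-,v_+\to1$ with $\sigma$ fixed,*
$$p^*\to Q\Big(\sqrt{1+\sigma^2}\;\chi^{-1}(2\sigma^2)\Big), \tag{7}$$
*which is strictly decreasing in $\sigma$.*

Thus random sign vectors whose contrast varies by ten percent produce an arbitrarily sparse code at high noise. Independent sparse sources with constant contrast do not, on this time scale.

### 2.2 Part II: How far does the law extend?

Theorem 1 takes the dimension to infinity before the training time. Later training could in principle find a better network that is dense. The next two results address this.

**1) Global minimizers.** For non-constant $V$, put $J^*=\sigma^2\mathbb E\alpha+F(c^*,t^*)$. By (1), (6) and Lemma 2, training brings $\mathcal J/n$ arbitrarily close to $J^*$. For Gaussian scale mixtures, a standard model of image patches, this cannot be improved.

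**Theorem 2.** *Let $V$ be non-constant and $x\mid V\sim N(0,VI)$. For all $n$ and $m$, every network whose thresholds are admissible satisfies*
$$\mathcal J\ \ge\ nJ^*+2\sum_j\|w_j\|^2\,U^*(t_j)\ \ge\ nJ^* .$$
*Suppose also that the support of $V$ has at least three points, and give unit $j$ the weight $\|w_j\|^2\Pr(h_j>0)$. Along any sequence of such networks with $\mathcal J/n\to J^*$, the weighted distribution of the thresholds converges to the point mass at $t^*$.*

For $\sigma^2\ge v_+/2$ this covers all tied networks. For smaller noise it covers those with non-positive biases.

**2) Longer training on other data.** On structured data, feature learning may reduce the loss below $nJ^*$. At high noise it cannot dispense with rarely firing units. Note that the best linear de-noiser has $n-\mathcal J=n/(1+\sigma^2)$.

**Theorem 3.** *Let $x$ have mean zero and identity covariance, with $\mathbb E\exp((u\cdot x)^2/K^2)\le2$ for all unit vectors $u$. For $\varepsilon\in(0,1]$ there are $\kappa,\sigma_0>0$, depending only on $K$ and $\varepsilon$, with the following property.* ***If*** *$\sigma\ge\sigma_0$ and a network of any width satisfies*
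$$n-\mathcal J\ge(1+\varepsilon)\,\frac n{1+\sigma^2}, \tag{8}$$
***then*** *the units with $p_j\le2e^{-\kappa\sigma^4}$ supply at least a fraction $\varepsilon/7$ of $\mathbb E[r\cdot x]=\sum_j\mathbb E[h_j\,w_j\cdot x]$.*

*For every non-constant $V$ as in Assumption 1, there is $\varepsilon>0$ such that $\mathcal J\le nJ^*$ implies (8) for all large $\sigma$.*

**3) Untied weights.** Let the reconstruction be $W_d^Th$. The decoder starts at $W_d^0=W^0$, is trained separately, and is also projected onto $\|W_d\|_{op}\le R$.

**Corollary 2.** *Under Assumption 1 with $V$ non-constant, the untied network satisfies (5) for a curve $t(T)$ that converges to the same $t^*$. Its limiting firing rate is again $p^*$.*

**4) Marginalized and first-order objectives.** Arpit et al. compare the DAE with the marginalized DAE (Chen et al., 2014) and with a first-order expansion that they call eDAE. With $\ell(y)=\|r(y)-x\|^2$, their per-sample losses are
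$$\ell_{mDAE}=\ell(x)+\sigma^2\sum_j\mathbf 1\{w_j\cdot x+b_j>0\}\|w_j\|^4,\qquad \ell_{eDAE}=\ell(x)+\sigma\,\xi\cdot\nabla\ell(x).$$
As in back-propagation, indicators are treated as constants when these are differentiated.

**Corollary 3.** *Let Assumption 1 hold and train on either loss. For all fixed $\sigma$ and $T$, after $\lfloor T/\eta\rfloor$ steps, $\frac1m\sum_j|p_j-\frac12|\to0$ in probability.*

## 3 Predictions and Observations

We report no new experiments. For narrow contrast distributions, formula (7) has no free parameter and gives the following values.

| $\sigma^2$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| threshold $t^*$ | 0.22 | 0.51 | 0.92 | 1.68 | 3.14 |
| firing rate $p^*$ | 0.41 | 0.31 | 0.18 | 0.046 | 0.00085 |

For the ReLU DAE with free weight lengths and $\sigma^2\le1$, Arpit et al. found an activation fraction that falls with the noise but does not go below $0.1$. Their data are not whitened and their widths are moderate, so the comparison is only qualitative.

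### 3.1 Why does explicit corruption matter?

Arpit et al. attributed the sparsity of the ReLU DAE to finite sampling of the zero-mean first-order term. In our regime that term has no effect (Corollary 3), while the DAE becomes sparse (Theorem 1). The responsible force is deterministic: it is the bias drift $2\rho U'(t)$ in (3). The sparsity they observed for eDAE must come from effects outside this limit, such as a finite step size acting over a long time.

## 4 Conclusion and Discussion

We have determined the sparsity that a wide ReLU DAE learns. We showed that: a) training gives almost every unit the firing rate (2); b) this rate is set by the noise and the contrast distribution, whether or not the data have sparse causes; c) on Gaussian scale mixtures the result is globally optimal among networks with admissible thresholds; and d) the marginalized and first-order objectives lose the effect. The sparsity of a trained de-noiser is therefore not, by itself, evidence that it has found sparse features.

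The analysis has limits. It assumes whitened data, ReLU units and a spectral norm bound during training. On structured data, Theorem 1 does not describe the later phase of feature learning, where only Theorem 3 applies. We have not proved that $p^*$ decreases under every small increase of $\sigma$, and we do not claim global optimality against positive biases when $\sigma^2<v_+/2$.

# Appendix

## A1 Supplementary Proofs

Constants $C$ may depend on $\sigma$, $K$, $R$ and the law of $V$, but not on $n$, $m$ or $\eta$. Let $\lambda=\phi/Q$. It satisfies $0<\lambda'<1$ (Sampford, 1953), so $\lambda(z)\le0.8+z_+$. The standard bounds $z\phi/(1+z^2)\le Q\le\phi/z$ give $z^2\le\chi(z)\le z^2+1$ for $z>0$. Put $s_\pm=\sqrt{v_\pm+\sigma^2}$.

### Proof of Lemma 1

With $\zeta=\chi^{-1}(2\sigma^2/v)$ we have
$$\vartheta(v)^2=\sigma^2\Big(\zeta^2+\frac{2\zeta}{\lambda(\zeta)}\Big),\qquad \frac{\zeta}{\lambda(\zeta)}=\int_0^\infty e^{-y-y^2/(2\zeta^2)}\,dy .$$
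Both expressions increase with $\zeta$, so $\vartheta$ strictly decreases with $v$.

Let $(c,t)$ be any critical point with $c>0$ and $t\ge0$. We prove (a)–(c) for it and show that it is unique. Existence is obtained in the proof of Lemma 2.

*Step 1: the two gains cross twice.* Use the variable $z=1/s\in I=[1/s_+,1/s_-]$, and put
$$D(z)=G-\alpha=cQ(tz)-1+\sigma^2z^2,\qquad \psi(z)=z\lambda(tz).$$
The function $D$ is strictly convex, and $\psi$ is strictly increasing. Since $\partial_cF=2U(t)$ and $\partial_tF=2cU'(t)$, criticality means
$$\mathbb E[s^2Q(tz)\,D]=\mathbb E[s^2Q(tz)\,D\,\psi]=0. \tag{9}$$

Suppose $D$ has at most one zero $z_0$ in $I$. Then either $D$ or $D\,(\psi-\psi(z_0))$ has constant sign and vanishes at no more than one point. This contradicts (9), because $V$ is not constant. So $D$ has two zeros $z_1<z_2$ in $I$. It is negative between them and positive outside them. Also $t>0$, since $D$ is strictly increasing when $t=0$.

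Apply Rolle's theorem to $\log G-\log\alpha$ on $[z_1,z_2]$. At some interior point, corresponding to a contrast $v$, we get
$$\chi(tz)=\frac{2\sigma^2z^2}{1-\sigma^2z^2}=\frac{2\sigma^2}v .$$
This is $t=\vartheta(v)$, which proves (a).

*Step 2: a convexity property.* Let $u\ne t$ be admissible. Put $\gamma=u/t$ and $\zeta=tz$. We claim that $H=Q(\gamma\zeta)/Q(\zeta)$ is a strictly convex function of $\chi(\zeta)=t\psi$ for $z\in I$. With $Q$ and $\phi$ evaluated at $\zeta$ unless indicated, define
$$M=(1-\zeta^2)Q+\zeta\phi,\qquad S=\frac{\gamma\phi(\gamma\zeta)}{\phi},\qquad L=Q(\gamma\zeta)-SQ,\qquad P=2L-(1-\gamma^2)SM .$$
Differentiation in $\zeta$ gives
$$\chi'=\frac{\phi M}{Q^2},\quad H'=\frac{\phi L}{Q^2},\quad M'=-2\zeta Q,\quad S'=(1-\gamma^2)\zeta S,\quad L'=-(1-\gamma^2)\zeta SQ .$$
In particular $M>0$, and
$$\frac{dH}{d\chi}=\frac LM,\qquad \Big(\frac LM\Big)'=\frac{\zeta QP}{M^2},\qquad P'=-(1-\gamma^2)^2\zeta SM .$$
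It remains to show that $P>0$.

* If $\gamma>0$, then $P'<0$ and $P\to0$ as $\zeta\to\infty$. So $P>0$.
* If $-1\le\gamma\le0$, then $P=2Q(\gamma\zeta)+2|S|Q+(1-\gamma^2)|S|M>0$.
* If $\gamma<-1$, admissibility gives $\sigma^2\ge v_+/2$. By (a), $\zeta\ge\vartheta(v_+)/s_+$, so $\chi(\zeta)\ge2\sigma^2/v_+\ge1$. Since $\chi(0.7)<0.91$, we have $\zeta>0.7$. Put $y=|\gamma|\zeta>0.7$. Using $y^3\phi(y)\le3^{3/2}\phi(\sqrt3)<0.463$,
$$P\ \ge\ 2Q(-y)-\frac{y^3\phi(y)}{\zeta^2}\Big(1+\frac{1-\zeta^2}{\chi(\zeta)}\Big)\ >\ 1.51-\frac{0.463}{0.49}\cdot1.51\ >\ 0 .$$

*Step 3: part (b) and uniqueness.* Let $H_0$ be the affine function of $\psi$ that agrees with $H$ at $z_1$ and $z_2$. By Step 2, $H-H_0$ has the same sign as $D$ throughout $I$. By (9),
$$U(u)=\mathbb E[s^2Q(tz)\,D\,(H-H_0)]\ge0. \tag{10}$$
Together with $U(t)=0$, this proves (b).

If $G_1$ and $G_2$ come from two critical points, (b) gives $\mathbb E[s^2(G_1-\alpha)(G_2-G_1)]\ge0$, and the same with the indices exchanged. Adding these shows $G_1=G_2$ almost surely, hence at two distinct values of $z$. The derivative of $\log(G_1/G_2)$ is $(\chi(t_2z)-\chi(t_1z))/z$, which has no zero unless $t_1=t_2$. So the two critical points coincide.

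*Step 4: part (c).* With three support points, (10) is strict. The ratio $U(u)/\mathbb EQ(u/s)$ is continuous, so it suffices to check its limits. As $u\to-\infty$ it tends to $2U(0)>0$.

As $u\to+\infty$ the weight $Q(u/s)$ concentrates at $s_+$, and the ratio tends to $s_+^2D(1/s_+)\ge0$. If this were zero, then $z_1=1/s_+$, and $D\,(\psi-\psi(z_2))\ge0$ on $I$. By (9), the support of $z$ would lie in $\{z_1,z_2\}$, a contradiction. ∎

### Proof of Lemma 2

Write $U=U(t)$, $U'=U'(t)$ and $N=\rho^2+\beta^2=c(1+t^2)$. From (3),
$$\dot c=-8cU+4ctU',\qquad \dot t=4tU-2(1+t^2)U',\qquad \dot N=-8cU. \tag{11}$$
With $Q$ and $\phi$ evaluated at $t/s$, define
$$c_A(t)=\frac{\mathbb E[s^2\alpha Q]}{\mathbb E[s^2Q^2]},\qquad c_B(t)=\frac{\mathbb E[s\alpha\phi]}{\mathbb E[sQ\phi]} .$$
Then $U$ has the sign of $c-c_A$, and $U'$ has the sign of $c_B-c$.

*Non-constant $V$.* We use the fact that two increasing functions of one variable are positively correlated. Let $c_0=c_B(0)=2\mathbb E[s\alpha]/\mathbb Es\in(0,2)$. For $t\ge0$ we have $Q\le1/2$. The functions $\alpha$ and $sQ$ strictly increase with $s$, and $\phi$ does not decrease. Hence
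$$c_A(t)\ge\frac{2\mathbb E[s^2\alpha Q]}{\mathbb E[s^2Q]}>c_0,\qquad c_B(t)\ge\frac{2\mathbb E[s\alpha\phi]}{\mathbb E[s\phi]}\ge c_0 .$$

Both $c_A$ and $c_B$ are weighted means of $\alpha/Q$. The weight for $c_B$ is the weight for $c_A$ times $\lambda(t/s)/s$, which decreases with $s$. For $t>\vartheta(v_-)$, the function $\alpha/Q$ also strictly decreases, because
$$\frac{d\log(\alpha/Q)}{d\log s}=\frac{2\sigma^2}V-\chi(t/s)<0 .$$
So $c_B(t)>c_A(t)$ for such $t$.

The function $c_A(t)(1+t^2)$ tends to infinity. Choose $t_1>\vartheta(v_-)$ at which it exceeds $2$ and attains its maximum over $[0,t_1]$. At $t=t_1$ and $c\le c_A(t_1)$, equation (11) gives $\dot t<0$. By continuity, we can choose $N_1>c_A(t_1)(1+t_1^2)$ such that $\dot t<0$ whenever $t=t_1$ and $N\le N_1$.

The compact set $\{0\le t\le t_1,\ c\ge c_0,\ N\le N_1\}$ contains the starting point $(c,t)=(2,0)$. On its boundary:

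* $\dot c>0$ where $c=c_0$;
* $\dot t>0$ where $t=0$ and $c>c_0$;
* $\dot t<0$ where $t=t_1$;
* $\dot N<0$ where $N=N_1$, since there $c>c_A(t)$.

So the trajectory never leaves this set. Every limit point of a gradient flow confined to a compact set is critical. Thus a critical point exists, and by uniqueness the trajectory converges to it.

*Constant $V=1$.* Every point with $G=\alpha$ is an equilibrium, and initially $G=1>\alpha$. So $G>\alpha$ at all times. By (11), $t$ increases and $c$ decreases. Since $Q\le1/2$, we also have $\rho^2\ge2\alpha=2/s^2$.

From (3), $-\dot\beta\le\frac{\lambda(t/s)}{2s}(-\dot\rho)$. Since $t$ increases, integration gives $t\rho\le\frac{\lambda(t/s)}{2s}(\sqrt2-\rho)$. Therefore
$$t\le\tfrac12\,(0.8+t/s)(1-1/s)\le0.4+t/8,$$
and $t<0.46$. ∎

### Three estimates for random units

Fix $(c,t)$, and let $\mathbf e=G\tilde x-x$ be the ideal residual. For a single unit $(w,b)$, with $a=w\cdot\tilde x+b$, define
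$$\Phi(w,b)=\mathbb E\Big[\big(\mathbf e\,a_++\tilde x\,(w\cdot\mathbf e)\mathbf 1_{a>0},\ \ (w\cdot\mathbf e)\mathbf 1_{a>0}\big)\Big].$$
For $w\ne0$ this is the gradient of $\mathbb E[(w\cdot\mathbf e)a_+]$. It is positively homogeneous of degree one. Let $\omega,\omega_1,\dots,\omega_m$ be independent $N(0,I/n)$ vectors, and put
$$\bar r=\frac{cn}m\sum_j\omega_j(\omega_j\cdot\tilde x-t)_+ .$$

**Lemma 3.** *Under Assumption 1, the following hold uniformly for $(c,t)$ in compact sets.*

*(a) $\Phi$ is $C$-Lipschitz.*

*(b) $\mathbb E_\omega\big\|\Phi(\omega,-t)-\big((2U(t)-tU'(t))\,\omega,\ -U'(t)\big)\big\|^2\to0$.*

*(c) $\frac1n\mathbb E\|\bar r-G\tilde x\|^2\to0$, where the expectation includes the $\omega_j$.*

*Proof.* (a) Let $w\ne0$ and $u=w/\|w\|$. Take a unit direction $(\Delta_w,\Delta_b)$, and put
$$d=\Delta_w\cdot\tilde x+\Delta_b,\qquad \zeta=-\frac{w\cdot x+b}{\sigma\|w\|}.$$
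After integration over $\xi$, the function $(w\cdot\mathbf e)a_+$ is smooth in $(w,b)$. The second derivative of its expectation in this direction is
$$2\,\mathbb E[(\Delta_w\cdot\mathbf e)\,d\,\mathbf 1_{a>0}]+\mathbb E\Big[\frac{\phi(\zeta)}\sigma\,\mathbb E\big[(u\cdot\mathbf e)\,d^2\mid V,x,\ u\cdot\xi=\zeta\big]\Big].$$
The first term is bounded by Cauchy–Schwarz. The inner expectation in the second is at most
$$C\,(|u\cdot x|+|\zeta|)\big(1+(\Delta_w\cdot x)^2+\zeta^2\big)$$
in absolute value. Since $\phi(\zeta)(1+|\zeta|^3)$ is bounded, the fourth-moment assumption bounds the second term. The same bound justifies differentiating under the expectation.

So the Hessian has operator norm at most $C$ on $\{w\ne0\}$. The field $\Phi$ is continuous everywhere, and for $n\ge2$ the segments avoiding $\{w=0\}$ are dense. This proves (a).

(b) Let $f(v,y_1,y_2)$ satisfy $|f|\le C(1+|y_1|+|y_2|)$ and be continuous except on finitely many lines in the $(y_1,y_2)$-plane. Let $Z_1,Z_2$ be independent standard Gaussians, independent of $V$. Put
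$$f_\omega=f(V,\omega\cdot x,\omega\cdot\xi),\qquad f_*=f(V,\sqrt VZ_1,Z_2),\qquad \mathbf y=(1,x,\xi).$$
We claim that, with an error tending to zero in $L^2(\omega)$,
$$\mathbb E_{V,x,\xi}[\mathbf y f_\omega]=\Big(\mathbb Ef_*,\ \ \mathbb E[\sqrt VZ_1f_*]\,\omega,\ \ \mathbb E[Z_2f_*]\,\omega\Big)+o(1). \tag{12}$$

Let $u_1,u_2$ be the Gram–Schmidt orthonormalization of $x,\xi$, with $u_1$ a fixed unit vector if $x=0$. Realize $Z_i=\sqrt n\,\omega\cdot u_i$. Given $(V,x,\xi)$, these are exactly independent standard Gaussians. Since $\mathbb E\|x\|^4\le Kn^2$, we have $\|x\|^2/n-V\to0$ in $L^1$. Therefore
$$(\omega\cdot x,\ \omega\cdot\xi)-(\sqrt VZ_1,\ Z_2)\to0\quad\text{in }L^2 .$$
Almost sure continuity and uniform integrability give $f_\omega-f_*\to0$ in $L^2$.

For each $V$, expand $f_*=A_0(V)+A_1(V)Z_1+A_2(V)Z_2+f_\perp$, where $f_\perp$ is orthogonal to all affine functions of $(Z_1,Z_2)$. Let $\iota=\mathbf 1\{\|x\|^2\ge v_-n/2\}$, which tends to $1$ in probability. Then
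$$f_\omega=A_0+A_1V^{-1/2}\,\omega\cdot x+A_2\,\omega\cdot\xi+\iota f_\perp+\mathrm{rem},\qquad \mathbb E\,\mathrm{rem}^2\to0 .$$
By Assumption 1, the first three terms contribute exactly the main term of (12). The coordinates of $\mathbf y$ are orthonormal random variables, so by Bessel's inequality the remainder contributes $o(1)$.

For the term $\iota f_\perp$, take an independent copy of $(V,x,\xi)$, marked by primes. Under $\omega$, the pairs $Z$ and $Z'$ are jointly Gaussian with cross-covariances $u_i\cdot u_k'$. Diagonalize this matrix by rotations and expand in Hermite polynomials. Since $f_\perp$ has no terms of degree below two, Mehler's formula gives
$$|\mathbb E_\omega f_\perp f_\perp'|\le C\sum_{i,k}(u_i\cdot u_k')^2 .$$

Next, $\mathbb E[\iota\iota'(u_i\cdot u_k')^4]\le C/n^2$. For $i=k=1$ this follows from $\mathbb E(x\cdot x')^4\le K^2n^2$. In the other cases, one of the two vectors is conditionally uniform on the unit sphere of an $(n-1)$-dimensional subspace. Since $\mathbb E(\mathbf y\cdot\mathbf y')^2=2n+1$, Cauchy–Schwarz yields
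$$\mathbb E_\omega\big\|\mathbb E_{V,x,\xi}[\mathbf y\,\iota f_\perp]\big\|^2=\mathbb E\big[(\mathbf y\cdot\mathbf y')\,\iota\iota'\,\mathbb E_\omega f_\perp f_\perp']\le C/\sqrt n .$$
This proves (12).

Each part of $\Phi(\omega,-t)$ is a sum of terms covered by (12). Put $Y=\sqrt VZ_1+\sigma Z_2$ and $\mathcal E=GY-\sqrt VZ_1$. Given $V$, we have $Y\sim N(0,s^2)$ and $\mathbb E[\mathcal E\mid V,Y]=(G-\alpha)Y$. The limiting coefficients are therefore
$$\mathbb E[\mathcal E(Y-t)_+]=U(t),\qquad \mathbb E[\mathcal EY\mathbf 1_{Y>t}]=U(t)-tU'(t),\qquad \mathbb E[\mathcal E\mathbf 1_{Y>t}]=-U'(t). \tag{13}$$
This gives (b) for fixed $(c,t)$. Changing $G$ by at most $\delta$ changes $\Phi(w,b)$ by at most $C\delta\|(w,b)\|$. Together with (a), this makes the $L^2$ error Lipschitz in $(c,t)$ uniformly in $n$. So the convergence is uniform on compact sets.

(c) Given $\tilde x$, Gaussian integration by parts shows that $\bar r$ has mean $c\,Q(t\sqrt n/\|\tilde x\|)\,\tilde x$. Its total variance is at most
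$$\frac{c^2n^2}m\,\mathbb E_\omega\big[\|\omega\|^2(\omega\cdot\tilde x-t)^2\big]\le C\,\frac{n^2}m\Big(1+\frac{\|\tilde x\|^2}n\Big).$$
The claim follows because $n/m\to0$ and $\|\tilde x\|^2/n-s^2\to0$ in $L^1$. ∎

### Proof of Theorem 1

*Step 1: the comparison trajectory.* Write $w_j^0=\sqrt{2n/m}\,\omega_j$. Let $\theta^k=(W,b)$ be the parameters at step $k$, with the Euclidean norm. Define $\bar\theta^k=(\bar W,\bar b)$ by
$$\bar\theta_j^k=\sqrt{n/m}\,\big(\rho(k\eta)\,\omega_j,\ \beta(k\eta)\big).$$
Then $\bar\theta^0=\theta^0$, and the reconstruction of $\bar\theta^k$ is $\bar r$. Here and below, $G$, $\mathbf e$, $\Phi$ and $\bar r$ are taken at time $k\eta$, and $\Phi$ acts on each unit separately. By Lemma 2, the estimates of Lemma 3 are uniform in $k$.

A standard Gaussian $m\times n$ matrix has operator norm at most $\sqrt m+\sqrt n+y$ with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek, 2001). So the event $\mathcal A=\{\|W^0\|_{op}\le2\}$ has probability tending to one. Take $R_0^2=2\sup(\rho^2+\beta^2)$, with the supremum over all times. On $\mathcal A$, every $\bar\theta^k$ lies in $\mathcal K$.

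By (3), Taylor's theorem and Lemma 3(b),
$$\bar\theta^{k+1}=\bar\theta^k-\eta\big(2\Phi(\bar\theta^k)+\epsilon_k\big),\qquad \sup_k\mathbb E\|\epsilon_k\|^2=o(n). \tag{14}$$

*Step 2: one step of training.* Condition on the past and on $\mathcal A$. Let $\Delta=\theta^k-\bar\theta^k$, and let $g$ be the stochastic gradient. Put $d=\Delta_W\tilde x+\Delta_b$. Let $\Pi$ be the diagonal matrix indicating the active units of $\theta^k$, and let $\bar h$ be the code of $\bar\theta^k$. Then
$$\langle g,\Delta\rangle=2\langle r-x,r_\Delta\rangle,\qquad\text{where } r_\Delta=\Delta_W^Th+W^T\Pi d .$$
Since $r-\bar r=\Delta_W^Th+\bar W^T(h-\bar h)$, we have
$$q:=r_\Delta-(r-\bar r)=W^T\Pi d-\bar W^T(h-\bar h).$$
Hence $\|q\|\le2R\|d\|$, and $\mathbb E\|q\|^2\le4R^2(1+\sigma^2)\|\Delta\|^2$.

Split $r-x=\mathbf e+(r-G\tilde x)$. By the definition of $\Phi$,
$$\mathbb E\langle\mathbf e,r_\Delta\rangle=\langle\Phi(\theta^k),\Delta\rangle .$$
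For the other part, use $2\langle A,B\rangle\ge\|A\|^2-\|A-B\|^2$ with $A=r-G\tilde x$ and $B=r_\Delta$. Here $A-B=(\bar r-G\tilde x)-q$. Together with Lemma 3(a), this gives
$$\mathbb E\langle g-2\Phi(\bar\theta^k),\Delta\rangle\ \ge\ \mathbb E\|r-G\tilde x\|^2-2\,\mathbb E\|\bar r-G\tilde x\|^2-C\|\Delta\|^2. \tag{15}$$
On $\mathcal K$ we also have
$$\|g\|\le2\|r-x\|\Big(\|h\|+R\sqrt{1+\|\tilde x\|^2}\Big)\le C\big(n+\|x\|^2+\|\xi\|^2\big),$$
so $\mathbb E\|g\|^2\le Cn^2$.

*Step 3: summing the steps.* Define
$$X_k=\tfrac1n\mathbb E\big[\mathbf 1_{\mathcal A}\|\theta^k-\bar\theta^k\|^2\big],\qquad Y_k=\tfrac1n\mathbb E\big[\mathbf 1_{\mathcal A}\|r^k-G\tilde x\|^2\big].$$
Projection onto $\mathcal K$ does not increase the distance to $\bar\theta^{k+1}\in\mathcal K$. So by (14),
$$\|\theta^{k+1}-\bar\theta^{k+1}\|\le\big\|\Delta-\eta\big(g-2\Phi(\bar\theta^k)-\epsilon_k\big)\big\| .$$
Squaring and using (15) gives, uniformly in $k$,
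$$X_{k+1}+2\eta Y_k\le(1+C\eta)X_k+\eta\,o(1)+C\eta^2n .$$
Since $X_0=0$ and $\eta n\to0$, iteration gives $\max_{k\le T/\eta}X_k\to0$. Summing the same inequality gives $\eta\sum_{k\le T/\eta}Y_k\to0$. These imply (4) and (6).

*Step 4: firing rates.* At step $\lfloor T/\eta\rfloor$, write
$$\sqrt{m/(cn)}\,(w_j\cdot x+b_j)=\omega_j\cdot x-t+d_j .$$
By (4), $\frac1m\sum_j\mathbb E_xd_j^2\to0$ in probability. For any $\delta>0$,
$$|p_j-p(T)|\le\big|\Pr\nolimits_x(\omega_j\cdot x>t)-p(T)\big|+\Pr\nolimits_x(|\omega_j\cdot x-t|\le\delta)+\mathbb E_xd_j^2/\delta^2 .$$
By the first coordinate of (12), the first two terms have expectations $o(1)$ and at most $C\delta+o(1)$. Average over $j$ and let $\delta\to0$ to obtain (5).

The last two assertions follow from Lemma 2 and $Q(0.46)>0.32$. ∎

### Proof of Corollary 1

Lemma 1(a) gives $\vartheta(v_+)<t^*<\vartheta(v_-)$. Hence
$$Q\big(\vartheta(v_-)/\sqrt{v_-}\big)\le p^*\le Q\big(\vartheta(v_+)/\sqrt{v_+}\big).$$
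Since $z^2\le\chi(z)\le z^2+1$, we have $\vartheta(v)^2\sim2\sigma^4/v$ as $\sigma\to\infty$. This gives (a). Letting $v_\pm\to1$ gives (c).

For (b), let $\sigma_2^2/v_+\ge\sigma_1^2/v_-$. Then $\vartheta(v_+)$ at noise $\sigma_2$ exceeds $\vartheta(v_-)$ at noise $\sigma_1$. So $t^*$ increases and $p^*$ decreases. ∎

### Proof of Theorem 2

Units with $w_j=0$ contribute nothing and are discarded. Put $\Gamma=\frac1n\sum_j\|w_j\|^2Q(t_j/s)$. Given $V$, we have $\tilde x\sim N(0,s^2I)$ and $\mathbb E[x\mid\tilde x,V]=\alpha\tilde x$. Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E[r\cdot\tilde x\mid V]=ns^2\Gamma,\qquad \mathbb E[r\cdot x\mid V]=nV\Gamma,\qquad \mathbb E[\|r\|^2\mid V]\ge ns^2\Gamma^2 .$$
Hence $\mathcal J/n\ge\sigma^2\mathbb E\alpha+\mathbb E[s^2(\Gamma-\alpha)^2]$. Expand around $G^*$ and use $U^*(t^*)=0$:
$$\frac{\mathcal J}n-J^*\ \ge\ \mathbb E[s^2(\Gamma-G^*)^2]+\frac2n\sum_j\|w_j\|^2U^*(t_j).$$
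With Lemma 1(b), this proves the inequality.

Suppose the left side tends to zero. Since $\Pr(h_j>0)=\mathbb EQ(t_j/s)$, the total weight divided by $n$ is $\mathbb E\Gamma$, which tends to $\mathbb EG^*>0$. By Lemma 1(c), the weight of the units with $|t_j-t^*|\ge\varepsilon$ is $o(n)$. ∎

### Proof of Theorem 3

For a unit with $w_j\neq0$, put $u=w_j/\|w_j\|$, $X=u\cdot x$ and $\pi(y)=Q((t_j-y)/\sigma)$. Since $\mathbb EX=0$,
$$\tilde p_j:=\Pr(h_j>0)=\mathbb E\,\pi(X),\qquad A_j:=\mathbb E[X(u\cdot\tilde x-t_j)_+]=\mathbb E\Big[X\int_0^X\pi(y)\,dy\Big]\ge0 .$$
Integration by parts in $\xi$ gives
$$A:=\mathbb E[r\cdot x]=\sum_j\|w_j\|^2A_j,\qquad B:=\mathbb E[r\cdot\tilde x]=\sum_j\|w_j\|^2(A_j+\sigma^2\tilde p_j).$$
By Cauchy–Schwarz, and then the arithmetic–geometric mean inequality,
$$n-\mathcal J=2A-\mathbb E\|r\|^2\le2A-\frac{B^2}{n(1+\sigma^2)}\le n(1+\sigma^2)\frac{A^2}{B^2}.$$
So (8) implies $(1+\sigma^2)A\ge\sqrt{1+\varepsilon}\,B$.

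Let $\delta>0$ be small and $\sigma\ge\sigma_0:=1/\delta$. Call a unit *low* if $t_j\le\delta\sigma^2$. For a low unit,
$$|(\log\pi)'(y)|=\frac1\sigma\,\lambda\Big(\frac{t_j-y}\sigma\Big)\le2\delta+\delta^2|y| .$$
Thus $|\pi(y)/\pi(0)-1|\le e^{2\delta|X|+\delta^2X^2}-1$ for $|y|\le|X|$. By the tail assumption and $\mathbb EX^2=1$, both $A_j/\pi(0)$ and $\tilde p_j/\pi(0)$ equal $1+O_K(\delta)$. Choose $\delta=\delta(K,\varepsilon)$ so that $\tilde p_j\ge(1+\varepsilon)^{-1/4}A_j$ for every low unit.

Let $A_{\rm low}$ be the contribution of the low units to $A$. Then $B\ge(1+\sigma^2)(1+\varepsilon)^{-1/4}A_{\rm low}$, and so
$$A_{\rm low}\le(1+\varepsilon)^{-1/4}A\le(1-\varepsilon/7)A .$$
Every other unit has $p_j\le\Pr(X>\delta\sigma^2)\le2e^{-\delta^2\sigma^4/K^2}$. This proves the first claim.

For the second, $1-J^*$ equals the maximum value of the ratio in (2). Take $t=\sqrt{2\gamma}\,\sigma^2$ with $\gamma>0$ fixed. As $\sigma\to\infty$, we have $Q(t/s)/Q(t/\sigma)\to e^{\gamma V}$ uniformly in $V$. Therefore
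$$\liminf_{\sigma\to\infty}\,(1+\sigma^2)(1-J^*)\ \ge\ \frac{(\mathbb E[Ve^{\gamma V}])^2}{\mathbb Ee^{2\gamma V}} .$$
The right side equals $1$ at $\gamma=0$ and has derivative $2\operatorname{Var}V>0$ there. A small $\gamma$ gives the claim. ∎

### Proof of Corollary 2

A unit is now a triple $(w,b,w_d)$. Use the comparison trajectory $\bar\theta_j=\sqrt{n/m}\,(\rho\omega_j,\beta,\rho_d\omega_j)$, with $c=\rho\rho_d$ and $t=-\beta/\rho$. The gradient flow of $F$, started at $(\sqrt2,0,\sqrt2)$, is
$$\dot\rho=-2\rho_d(U-tU'),\qquad \dot\beta=2\rho_dU',\qquad \dot\rho_d=-2\rho U .$$
It preserves $\rho_d^2=\rho^2+\beta^2$. With $N=\rho_d^2=c\sqrt{1+t^2}$,
$$\dot c=-2(\rho^2+\rho_d^2)U+2\rho_d^2\,tU',\qquad \dot t=2\sqrt{1+t^2}\,\big(tU-(1+t^2)U'\big),\qquad \dot N=-4cU .$$
The coefficients have the same signs as in (11). So the proof of Lemma 2 for non-constant $V$ applies, with $\sqrt{1+t^2}$ replacing $1+t^2$ in the choice of $t_1$ and $N_1$. It gives $(c,t)\to(c^*,t^*)$.

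Let $\Phi$ be the gradient of $\mathbb E[(w_d\cdot\mathbf e)a_+]$, written with indicators as before. It satisfies $\|\Phi(\theta_j)\|\le C\|\theta_j\|$. The computation in Lemma 3(a) bounds its derivative by $C(1+\|w_d\|/\|w\|)$. Use the derivative bound when $\|\theta_j-\bar\theta_j\|\le\|\bar w_j\|/2$, and the growth bound otherwise. This gives
$$\|\Phi(\theta_j)-\Phi(\bar\theta_j)\|\le C\|\theta_j-\bar\theta_j\|+C\sqrt{n/m}\;\mathbf 1\{\|\omega_j\|<\tfrac12\}.$$
The squares of the last term sum to $o(n)$ in expectation, so this estimate can replace Lemma 3(a).

Equation (14) follows from (12) and (13). In Step 2 of the proof of Theorem 1, we now have
$$r_\Delta=\Delta_{W_d}^Th+W_d^T\Pi d,\qquad q=W_d^T\Pi d-\bar W_d^T(h-\bar h).$$
The bounds on $q$ and $g$ are unchanged, and so are Steps 3 and 4. ∎

### Proof of Corollary 3

Run the proof of Theorem 1 for the loss $\ell(x)$, with $\tilde x=x$ and the constant trajectory $\bar\theta^k=\theta^0$. Then $c=2$, $t=0$ and $G=1$, so $\mathbf e=0$ and $\Phi=0$. Parts (a) and (b) of Lemma 3 are trivial, and the proof of (c) does not use $\sigma>0$. It remains to account for the extra term in each loss.

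For eDAE, the extra term is $2\sigma(r-x)^TW^T\Pi W\xi$. Its gradient is linear in $\xi$ and so has mean zero. On $\mathcal K$, this gradient is a sum of boundedly many vectors and outer products of vectors, each vector having norm at most $C(\sqrt n+\|x\|+\|\xi\|)$. Its second moment is therefore at most $Cn^2$, and the recursion in Step 3 is unchanged.

For mDAE, the extra gradient of unit $j$ has norm at most $4\sigma^2\|w_j\|^3$. On $\mathcal A$, both $w_j$ and $w_j^0$ have norm at most $R$, so
$$\|w_j\|^3\le C\big(\|w_j^0\|^3+\|w_j-w_j^0\|\big).$$
Also $\sum_j\mathbb E\|w_j^0\|^6=O(n^3/m^2)=o(n)$. Thus (15) changes by at most $C\|\Delta\|^2$ plus a term of expectation $o(n)$. The squared norm of the extra gradient is at most $C\|W\|_F^2\le Cn$.

In both cases, Steps 3 and 4 give (5) with $t=0$, that is, with $p(T)=1/2$. ∎
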